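# On Globally Time-optimal Trajectories and Far Destinations for a Car-like Robot with One Trailer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremals of a car-like robot with one trailer have been described analytically, but little is known about which of them are optimal. In this work, we ask which trajectories remain time optimal forever, in both directions of time. The robot has linear and angular velocities in $[-1,1]$, a trailer of unit length hitched at its center, and no limit on the hitch angle. Besides straight motion and the Reeds–Shepp change of gear, we find exactly two such trajectories up to symmetry. Both turn a pulled trailer into a pushed one. The first is a two-point turn, which loses about $4.767$ time units against straight motion. The second contains a turn in place and loses about $5.241$. For configurations aligned with the direction of travel, this gives the minimum time up to an error that vanishes as the distance grows. We also show that, for an open set of arbitrarily distant pairs of configurations, no optimal trajectory contains a straight segment.

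## 1 Introduction

Planners for articulated vehicles assemble paths from stored maneuvers, so it is useful to know maneuvers that cannot be improved. The Pontryagin Maximum Principle supplies only candidates. A basic test case is a vehicle that leaves with its trailer behind it and must arrive, far away, with the trailer in front.

For a car-like robot with one trailer, Chitsaz [4] identified an elastic arc, the *merging curve*, along which the vehicle aligns itself with a straight line. Merging curves do not reach that line in finite time, so they are natural ends for trajectories of infinite duration. This suggests our question: which trajectories, defined for all time, are optimal between any two of their points? We call them *lines*.

We classify the lines of the model in [4] (Theorem 8.1). Two kinds come from the robot without a trailer. The other two, the *two-point turn* and the *pirouette*, begin and end with merging curves. To our knowledge, they are the first trajectories containing a merging curve together with turns that are proved globally optimal. Their delays are the constant terms in the minimum time between distant aligned configurations, when the trailer must go from pulled to pushed.

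Two statements in [4] need correction as a result. Optimal trajectories to far destinations need not contain a straight motion (Proposition 4.1). Also, the switching function of the linear velocity can vanish on an interval although the adjoint of the trailer is nonzero. The pirouette is an example.

Each statement below is proved by the derivation that precedes it. All decimal bounds come from evaluating explicit elementary functions.

### 1.1 Related Work.

Dubins [6] found the shortest paths of a forward-moving car, and Reeds and Shepp [9] added the reverse gear. Sussmann and Tang [11] rederived these results by optimal control, and Souères and Laumond [10] gave the synthesis. Extremals with one trailer were studied by Chyba and Sekhavat [5] and by Chitsaz [4]. Ardentov [1] computed approximate solutions of a sub-Riemannian variant.

The closest result is due to Ardentov, Bor, Le Donne, Montgomery, and Sachkov [2]. They minimize the length of the front track of a bicycle, which is our problem without a bound on steering, and prove that the front tracks of its lines are straight lines and Euler solitons. Their soliton reaches curvature $2$ and is inadmissible here. We borrow their reflection of the vehicle through the rear axle, which gives identity (2.3). Lines in Engel-type Carnot groups are studied in [3]. Our reduction to a torus and our existence argument follow standard ideas of Aubry–Mather theory [7] and turnpike theory [12].

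## 2 Problem Specification

The configuration $q=(x,y,\theta,\beta)\in\mathbb R^2\times S^1\times S^1$ obeys

$$\dot x=v\cos\theta,\quad \dot y=v\sin\theta,\quad \dot\theta=\omega,\quad \dot\beta=\omega-v\sin\beta, \tag{2.1}$$

with measurable controls $(v,\omega)\in[-1,1]^2$. The system is symmetric and bracket generating. Hence the minimum time $T(q_i,q_g)$ is a continuous metric, invariant under isometries of the plane.

**Definition 2.1.** A trajectory defined on $\mathbb R$ is a *line* if $T(q(s),q(t))=t-s$ for all $s<t$.

Let $\psi=\theta-\beta+\pi$ be the direction from the robot to the trailer axle. Put $\gamma=\theta-\psi$ and $\delta=\theta-2\psi=2\gamma-\theta$. Then

$$\dot\psi=-v\sin\gamma,\qquad \dot\gamma=\omega+v\sin\gamma,\qquad \dot\delta=\omega+2v\sin\gamma. \tag{2.2}$$

**Definition 2.2.** The *posture* is $z=(\theta,\psi)$. The *aligned* postures are $A_j=(j\pi,\pi)$, called *pulled*, and $B_j=(j\pi,0)$, called *pushed*, where $j\in\{0,1\}$ is the *gear*. The *delay* of a trajectory is $\int(1-v\cos\theta)\,dt$ and its *excess* is $\int(1-v\cos\delta)\,dt$. The infimum of the delays from $z$ to $z'$ is denoted by $d(z,z')$.

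The delay is the duration minus the progress along the $x$-axis. The function $d$ satisfies the triangle inequality. It is continuous because the delay is at most twice the duration. From (2.2),

$$\text{delay}=\text{excess}+2\cos\psi\,\Big|_{\rm start}^{\rm end}. \tag{2.3}$$

Since $\cos\theta+\cos\delta=2\cos\psi\cos\gamma$, it follows that

$$\int\big(1-|\cos\psi\cos\gamma|\big)\,dt\le \text{delay}+2. \tag{2.4}$$

This integrand is Lipschitz in time and vanishes only at aligned postures. So a trajectory on $\mathbb R$ with finite delay has aligned limits $E_\pm$ as $t\to\pm\infty$. We call it a *flip* if $E_-$ is pulled and $E_+$ is pushed. By (2.3), $d(A_j,B_{j'})\ge4$.

The excess is positive on every interval where $\omega$ is constantly $\pm1$. Otherwise $|v|=1$ and $\dot\delta=0$ there, which gives both $|\sin\gamma|=1/2$ and $\dot\gamma=\omega/2\neq0$.

Three symmetries preserve delay and excess. The *reflection* changes the signs of $\theta,\psi,\omega$. The *gear exchange* replaces $(\theta,\psi,v)$ by $(\theta+\pi,\psi,-v)$. The *$j$-mirror* is

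$$(\tilde\theta,\tilde\psi,\tilde v,\tilde\omega)(t)=\big(j\pi-\theta,\ \pi-\psi,\ (-1)^jv,\ \omega\big)(-t), \tag{2.5}$$

and it takes flips from $A_j$ to $B_0$ to flips from $A_j$ to $B_0$.

Finally,
$$\tfrac{d}{dt}\cos\psi=(v\sin\theta\sin\psi)\cos\psi-v\cos\theta\sin^2\psi .$$
An integrating factor gives the following lemma.

**Lemma 2.1.** *If $v\cos\theta\ge0$ almost everywhere, then each of the conditions $\cos\psi<0$ and $\cos\psi\le0$ persists in forward time.*

## 3 Far Destinations

Let the centers of $q_i,q_g$ be a distance $D$ apart. Direct the $x$-axis from the first to the second, and let $z_i,z_g$ be the postures. We first keep these postures fixed and let $D\to\infty$.

For an aligned $E$, choose trajectories of nearly minimal delay from $z_i$ to $E$ and from $E$ to $z_g$. Insert a straight motion between them so that the endpoints are a distance $D$ apart. The duration is at most $D$ plus the two delays. The lateral offset does not depend on $D$, so a rotation by $O(1/D)$ puts the centers in place. Correcting the end postures then takes time $o(1)$.

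Conversely, an optimal trajectory has delay $T-D$, which we have just bounded. Its duration tends to infinity, so by (2.4) it passes within $o(1)$ of an aligned posture. This gives the matching lower bound. By the triangle inequality, the functions $T-D$ are equicontinuous in $(z_i,z_g)$, so the convergence is uniform.

**Theorem 3.1.** *Uniformly in the postures, as $D\to\infty$,*
$$T(q_i,q_g)=D+\min_{E\ \rm aligned}\big[d(z_i,E)+d(E,z_g)\big]+o(1).$$

In particular, $T\le D+C$ for a universal constant $C$. Now consider a line. Let $D_n$ and $e_n$ be the length and direction of the chord of its center path on $[-n,n]$. Then
$$\int_{-n}^n\big(1-\langle(\dot x,\dot y),e_n\rangle\big)\,dt=2n-D_n\le C.$$
Taking a limit point of $e_n$ as the $x$-direction makes the total delay finite.

Since $\dot y^2\le2(1-\dot x)$ is integrable, $y(n)-y(-n)=o(\sqrt n)$. Thus $e_n$ tends to the $x$-direction, and $D_n-(x(n)-x(-n))\to0$. The total delay is therefore $\lim(2n-D_n)$, which equals $d(E_-,E_+)$ by Theorem 3.1.

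Conversely, suppose that the total delay is $d(E_-,E_+)$. By the triangle inequality, every subtrajectory minimizes the delay between its end postures. It then minimizes time between its end configurations.

**Lemma 3.1.** *A trajectory on $\mathbb R$ is a line if and only if, after a rotation of the plane, its delay is finite and equals $d(E_-,E_+)$.*

A change of gear has delay at least $\int(1-|\cos\theta|)|\dot\theta|\,dt\ge\pi-2$. Equality holds exactly for one *half-turn* between straight motions. In a half-turn, $\omega$ is constantly $\pm1$ for time $\pi$, and $v=\operatorname{sgn}\cos\theta$.

Straight motion has $\dot\psi=\sin\psi$, so $d(B_j,A_j)=0$. By Lemma 2.1, a half-turn from $A_j$ followed by straight motion tends to $A_{1-j}$. Its mirror connects the two pushed postures. This settles all lines that are not flips.

**Lemma 3.2.** *Let $E,E'$ be aligned, and exclude the case where $E$ is pulled and $E'$ is pushed. Then $d(E,E')$ is $0$ for equal gears and $\pi-2$ otherwise. The lines that are not flips are the full-speed straight motions with at most one half-turn inserted, for any initial trailer angle. They satisfy $v\cos\theta\geq0$.*

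## 4 Pontryagin Maximum Principle

Call a flip *minimal* if its delay is $d(E_-,E_+)$. Apply the Maximum Principle [8] with free final time to the delay on $[-n,n]$. The Hamiltonian is
$$v(\lambda_0\cos\theta+\mu\sin\gamma)+\omega p-\lambda_0,\qquad\lambda_0\ge0,$$
and its maximum over the controls is zero. Normalizing $(\lambda_0,p,\mu)$ at $t=0$ and passing to a subsequence gives a nonzero multiplier on $\mathbb R$.

If $\lambda_0=0$, then $p\equiv0$ and $\sin\gamma\equiv0$, so $\psi$ is constant. This is impossible for a flip, so we take $\lambda_0=1$. Set
$$h=\cos\theta+\mu\sin\gamma,\qquad g=-\sin\theta+\mu\cos\gamma .$$
In the notation of [4], $h=\phi_v$, $p=\phi_\omega$, and $\mu=\lambda_\beta$. We have

$$vh=|h|,\qquad \omega p=|p|,\qquad |h|+|p|=1, \tag{4.1}$$
$$\dot\mu=-v\mu\cos\gamma,\qquad \dot p=-vg,\qquad \dot h=\omega g,\qquad \dot g=-\omega h-v\mu, \tag{4.2}$$
$$h\cos\gamma-g\sin\gamma=\cos\psi,\qquad h\sin\gamma+g\cos\gamma=\mu-\sin\psi. \tag{4.3}$$

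If $\mu$ vanishes once, it vanishes identically. Then $v\cos\theta\geq0$, and Lemma 2.1 excludes a flip. By reflection and gear exchange we may therefore assume that **a minimal flip has $\mu>0$ and goes from $A_j$ to $B_0$.** We lift its angles so that they tend to $0$ as $t\to+\infty$. Its $j$-mirror satisfies the same assumptions, and at corresponding times

$$\tilde p=p,\quad \tilde h=(-1)^jh,\quad \tilde g=-(-1)^jg,\quad \tilde\gamma\equiv(j-1)\pi-\gamma \pmod{2\pi}. \tag{4.4}$$

Before studying flips, we consider straight motions in an arbitrary time-optimal trajectory of (2.1). Its adjoint $\lambda\ne0$ has constant $(\lambda_x,\lambda_y)$, and
$$\lambda_\theta=\lambda_xy-\lambda_yx+\text{const},\qquad \dot\lambda_\beta=v\lambda_\beta\cos\beta .$$
On an interval where $\omega=0$, optimality makes $v$ constantly $\pm1$. There $\phi_\omega=\lambda_\theta+\lambda_\beta$ vanishes and $\ddot\phi_\omega=\lambda_\beta$. Hence $\lambda_\beta\equiv0$ on the whole trajectory, and $(\lambda_x,\lambda_y)$ is nonzero and parallel to the segment.

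Normalize this vector and take it as the $x$-direction. Then $v\cos\theta\ge0$ and $|\cos\theta|+|\lambda_\theta|\equiv1$, so the center stays in a strip of width $2$. This axis therefore makes an angle of at most $\arcsin(2/D)$ with the chord when $D>2$. Lemma 2.1 now gives the following.

**Proposition 4.1.** *Measure postures from the chord, as in Section 3. If $\cos\psi_i<-2/D$ and $\cos\psi_g>2/D$, then no time-optimal trajectory from $q_i$ to $q_g$ contains a straight segment.*

## 5 Regular Extremals

**Definition 5.1.** The primitives $L^\pm$ have $\omega=1$ and $v=\pm1$. The primitives $R^\pm$ have $\omega=-1$ and $v=\pm1$.

Put $u=u(\gamma)=\tan(\frac\pi4+\frac\gamma2)$ and $w=\tan(\frac\pi4-\frac\gamma2)=1/u$. These coordinates linearize (2.2). Along $R^+$ and $L^-$, both $u-\theta$ and $k=\mu(1-\sin\gamma)$ are constant, and
$$h=\cos\theta+\tfrac k2(u^2-1). \tag{5.1}$$
Along $L^+$ and $R^-$, both $w+\theta$ and $K=\mu(1+\sin\gamma)$ are constant, and
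$$h=\cos\theta+\tfrac K2(1-w^2). \tag{5.2}$$
In each case $g=dh/d\theta$. By (4.1), a primitive continues as long as $0<|h|<1$.

## 6 Singular Extremals

We will use the following fact. A continuous nonnegative function on an interval that is locally convex wherever it is positive is convex. In particular, its zero set is an interval.

### 6.1 The merging curve.

Along a minimal flip, $\theta,\gamma\to0$ and $1-v$ is integrable at $+\infty$. Hence $\mu\to0$, $h\to1$, and $p\to0$. Where $h>\mu$ we have $v=1$ and $\ddot p=\omega h+\mu$. So $|p|$ has second derivative at least $h-\mu$ wherever it is positive. It follows that $p\equiv0$ from some time on. Let $t_1$ be the infimum of such times.

After $t_1$ we have $h=1$, $g=0$, and $\omega=-\mu$. By (4.3) and $\mu>0$,
$$v=1,\qquad \gamma=\psi,\qquad\theta=2\psi,\qquad \dot\psi=-\sin\psi,\qquad -\omega=\mu=2\sin\psi. \tag{6.1}$$
The bound $|\omega|\le1$ shows that $t_1$ is finite and that $a=\psi(t_1)\in(0,\pi/6]$. We denote this merging curve by $M(a)$. Its excess is zero and its delay is $2-2\cos a$.

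If $a<\pi/6$, then $h>\mu$ near $t_1$, and convexity gives $p\ne0$ just before $t_1$. If $a=\pi/6$, then $\mu>1\ge h$ just before $t_1$, so $\ddot p>0$ and $p>0$ there.

**Lemma 6.1.** *A minimal flip ends with some $M(a)$. The preceding primitive is $L^+$, or else it is $R^+$ and $a<\pi/6$.*

### 6.2 The right turn before merging.

Along an $R^+$ that ends on $M(a)$, we have $u=\theta+c(a)$ and $h=H_a(\theta)$, where
$$k(a)=2\sin a\,(1-\sin a),\qquad c(a)=u(a)-2a,$$
$$H_a(\theta)=\cos\theta+\tfrac12k(a)\big((\theta+c(a))^2-1\big).$$
On $[0,\pi/6]$, $k$ increases from $0$ to $1/2$, and $c$ decreases from $1$ to $\sqrt3-\pi/3>0.68$. Using $k$ as the parameter,
$$\frac{dc}{dk}=-\frac{\tan a}{k}=\frac{-1}{2\cos a\,(1-\sin a)},\qquad \frac{\partial H_a}{\partial k}=\frac{\theta-2a}{2}\Big(\theta+c+\frac1{u(a)}\Big). \tag{6.2}$$
So for fixed $\theta\in(\pi/3,\pi]$, the value $H_a(\theta)$ increases strictly with $a$, from $\cos\theta$ to a number above $1$.

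Let $0<a<\pi/6$. Then $H_a(2a)=1$, $H_a'(2a)=0$, and $H_a'(\pi)>0$. On $[2a,3\pi/2]$, the function $H_a''=k-\cos\theta$ changes sign once, from negative to positive, at a point beyond $\pi/3$. Hence $H_a$ has a single minimum in $(\pi/3,\pi)$, with $H_a'<0$ before it and $H_a'>0$ after it. Also $H_a>0$ on $[2a,\pi/2]$. Consequently there is a unique $a_0$ for which the minimum is zero. The minimum is negative for $a<a_0$ and positive for $a>a_0$.

Now suppose that $H_a(\alpha)=1$ with $2a<\alpha<3\pi/2$. Write $u=\alpha+c$ and $G=H_a'(\alpha)>0$. Then
$$k(u^2-1)=2(1-\cos\alpha),\qquad G=ku-\sin\alpha .$$
If $\alpha\ge\pi$, then $u>3.82$, so $k<0.3<k(0.2)$ and $c>c(0.2)>0.8$. Since also $u<6$,
$$u>3.94,\qquad G>\tfrac13(1+|\cos\alpha|)+|\sin\alpha|\ge\tfrac23\qquad(\alpha\ge\pi). \tag{6.3}$$

For each $\alpha\in(\pi/3,\pi]$, the equation $H_a(\alpha)=1$ has a unique solution $a(\alpha)$, which is smooth in $\alpha$. This defines $G(\alpha)$ and $r(\alpha)=1/u$. We also set $G(\alpha)=0$ on $(0,\pi/3]$.

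Let $\tau=\alpha-2a$. On $[2a,\alpha]$ the function $H_a'$ is convex and has integral zero. Comparing it with its tangent at $\alpha$ gives $2G/\tau\le k-\cos\alpha$. Implicit differentiation with (6.2) then yields
$$0<-u\,\frac{dk}{d\alpha}\le\frac{2G}{\tau}\le k-\cos\alpha\le\frac32 .$$
Therefore
$$\frac{dG}{d\alpha}=k-\cos\alpha+(u-\tan a)\frac{dk}{d\alpha}\ge0 .$$
Moreover $u>\sqrt3$ and $|dc/dk|\le2/\sqrt3$, so $dc/d\alpha\le1$ and $dr/d\alpha\ge-2/3$. Finally, $G(2)\le\frac32-\sin2$, and $G(\pi)=4u/(u^2-1)$ with $u>3.94$.

**Lemma 6.2.** *The function $G$ is nondecreasing on $(0,\pi]$, with $G(2)<0.6$ and $G(\pi)<1.09$. The function $\alpha+r(\alpha)$ is strictly increasing on $(\pi/3,\pi]$.*

### 6.3 Two flips.

Put $e(a)=2-2\cos a-2a+\sin2a$. The delay of $R^+M(a)$, started at orientation $\theta$, is $\theta-\sin\theta+e(a)$.

At the double zero of $H_{a_0}$ we have $h=g=0$, so (4.3) gives $\psi=\pi/2$ and $\mu=1$. The angle $\gamma_0$ at that point satisfies
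$$1-\sin\gamma_0=k(a_0),\qquad u(\gamma_0)=\gamma_0+\tfrac\pi2+c(a_0). \tag{6.4}$$
Conversely, a solution of (6.4) in $(0,\frac\pi6)\times(0,\frac\pi2)$ gives a double zero, so the solution is unique. After eliminating $\gamma_0$ by the first equation, the residual of the second changes sign between $a=0.0819$ and $a=0.0820$. Thus $\gamma_0\approx1.015$.

**Definition 6.1.** The *half pirouette* starts at $(\theta,\psi)=(\pi,\pi/2)$. It performs the turn in place $R^0$, with $v=0$ and $\omega=-1$, until $\theta=\gamma_0+\pi/2$. It then follows $R^+$ until $\theta=2a_0$, and then $M(a_0)$. Preceded by its $0$-mirror, it forms the *pirouette* $MR^+R^0R^+M$.

The pirouette is a flip from $A_0$ to $B_0$ with delay
$$F_0=2\big(\pi-\cos\gamma_0+e(a_0)\big)\approx5.241 .$$
The excess of the half pirouette is $X=F_0/2-2$. The bracket for $a_0$ gives $0.620<X<0.621$.

By Lemma 6.2, there is a unique $(a_1,\alpha_1)\in(0,\frac\pi6)\times(\frac\pi2,\pi)$ with
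$$\alpha_1+\frac1{\alpha_1+c(a_1)}=\frac\pi2+1,\qquad H_{a_1}(\alpha_1)=1. \tag{6.5}$$
After eliminating $\alpha_1$ by the first equation, the residual of the second changes sign between $a=0.284$ and $a=0.285$. Thus $\alpha_1\approx2.238$.

**Definition 6.2.** Start at $(\theta,\psi)=(\pi/2,\pi/2)$. Follow $L^+$ until $\theta=\alpha_1$, then $R^+$ until $\theta=2a_1$, and then $M(a_1)$. Preceded by its $1$-mirror, this forms the *two-point turn* $MR^-L^-L^+R^+M$.

The pieces fit together by Section 5 and (6.5). The two-point turn is a flip from $A_1$ to $B_0$ with delay
$$F_1=4(\alpha_1-\sin\alpha_1)-\pi+2+2e(a_1)\approx4.767 .$$

## 7 Short Tails

**Definition 7.1.** The restriction of a minimal flip to $[t_0,\infty)$ is a *short tail* if its excess lies in $(0,X]$.

A short tail has $t_0<t_1$. We list the short tails by following the flip backward in time from $t_1$.

### 7.1 Right turns.

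If $L^+$ precedes $M(a)$, put $t_2=t_1$. Otherwise $R^+$ precedes it, and there are three cases.

**Case $a>a_0$.** Here $H_a$ stays positive. Since $H_a(3\pi/2)>H_a(\pi)+1>1$, it returns to $1$ at some $\alpha\in(\pi/3,3\pi/2)$. At that time, which we call $t_2$, we have $\dot p=-g<0$. So $p>0$ just before $t_2$.

**Case $a<a_0$.** Here $h$ has a simple zero at some $\theta\in(\pi/2,\pi)$, with $g<0$. The preceding primitive is $R^-$, and $\cos\psi>0$ at the switch by (4.3).

**Case $a=a_0$.** We reach a maximal interval, possibly a single point, on which $h\equiv0$. By (4.2), the robot turns in place there, with $\psi=\pi/2$ and $\mu=1$. If $t_0$ lies in this interval, the excess bound gives $\theta(t_0)\le\pi$.

Otherwise the interval starts at some $\theta_s\in[\gamma_0+\pi/2,\pi)$. Nearby, $|h|$ has second derivative $\mu-|h|>0$ wherever it is positive. So the preceding primitive is $R^-$ or $R^+$.

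If it is $R^+$, its constants satisfy $0<k\le k(a_0)$ and $u-\theta\ge c(a_0)>0.8$. As a function of $\theta$, $h$ vanishes to first order at $\theta_s$, and $0<h''=k-\cos\theta\le3/2$ up to $3\pi/2$. Since $\pi-\theta_s<0.56$, we get $0<h(\pi)<1$. As in the first case, $h$ reaches $1$ at a time $t_2$, at some $\alpha\in(\pi,3\pi/2)$, and $u>3.94$ there. On this arc $\mu\ge1$, so $h''=\mu-h\ge1-h$. Multiplying by $h'$ and integrating gives $g(t_2)\ge1$.

It remains to treat a preceding $R^-$. Denote the values at its end by a subscript $c$. They satisfy $0<\gamma_c<\pi/2$ and $0<\psi_c\le\pi/2$, so $\delta_c>-\pi/2$. Also $\delta_c<0.32$. Indeed, on the final $R^+$ we have $\delta=2\gamma-u(\gamma)+c(a)\le1-(\sqrt3-\pi/3)$, and on the turn in place $\delta=\theta-\pi<0$.

Go back along $R^-$ for a time $s\in(0,1]$. Then $w=w_c-s\in(-1,1)$, so $\sin\gamma>0$. This gives $h>-1$ and $\psi\in(-1,\pi/2)$. At a zero of $h$, (4.3) would give $\dot h=\cos\psi/\sin\gamma>0$, which is impossible at the start of an interval where $h<0$. So the primitive lasts longer than one unit of time.

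During that unit, $\gamma$ changes by $2\arctan w_c+2\arctan(1-w_c)\ge\pi/2$. Hence $\delta$ sweeps $[\delta_c,\delta_c+\pi-1]$ at speed at most $3$. The midpoint of this interval lies in $(-\pi/2,\pi/2)$, so the excess is at least
$$\frac13\int_{\delta_c}^{\delta_c+\pi-1}(1+\cos\delta)\,d\delta\ge\frac{\pi-1}3>X .$$
A short tail that enters this $R^-$ must therefore start within that unit of time.

**Lemma 7.1.** *Every short tail has one of the following types.*

* *(a) At $t_0$ we have $p<0$, $h\ge0$, and $0<\gamma\le\pi/2$. Moreover $\gamma(t_0)=\pi/2$ only for the half pirouette.*
* *(b) At $t_0$ we have $p<0$, $h<0$, $\sin\gamma>0$, and $\cos\psi>0$.*
* *(c) There is $t_2\in[t_0,t_1]$ with $h(t_2)=1$ and $0<\gamma(t_2)<\pi/2$, such that $p>0$ just before $t_2$ and $p<0$ on $(t_2,t_1)$.*

*In type (c), let $\alpha,r,G,k$ be the values of $\theta,w,g,\mu(1-\sin\gamma)$ at $t_2$. Then one of the following holds.*

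* *(c1) $0<\alpha\le\pi$, $k\le1/2$, and $G=G(\alpha)$. If $\alpha>\pi/3$, the flip continues as $R^+M(a(\alpha))$.*
* *(c2) $\pi<\alpha<3\pi/2$, $r<0.254$, and $G>2/3$.*

### 7.2 Left turns.

Consider type (c). Before $t_2$ the primitive is $L^+$, on which $\ddot h=-h-\mu<0$. Since $\dot h(t_2)=G\ge0$, going backward we reach a simple zero of $h$. This is a cusp $L^-L^+$. Move the origin of time to the cusp, write $t_+$ for the duration of $L^+$, and denote values at the cusp by a subscript $c$.

The constant $K$ of this $L^+$ satisfies
$$K=k+2-2\cos\alpha,\qquad k=Kr^2,\qquad Kr=G+\sin\alpha,$$
and at the cusp
$$\theta_c=\alpha-t_+,\qquad w_c=r+t_+,\qquad K(w_c^2-1)=2\cos\theta_c. \tag{7.1}$$
The constant of the $L^-$ in (5.1) is $Kw_c^2$. Adding (5.1) and (5.2), we find that as long as both primitives last,
$$f(t):=-h(-t)=h(t)-\rho(t)\cos\theta_c,\qquad \rho(t)=t^2+2\cos t-2. \tag{7.2}$$
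For $t>0$ we have $0<\rho\le t^4/12$ and $0<\rho'\le t^3/3$.

Let $\sigma=0.43$, so that $\rho<0.003$ and $\rho'<0.03$ on $[0,\sigma]$. We claim that
$$t_+>\sigma,\qquad f'>0\ \text{ on }[0,\sigma],\qquad f(\sigma)<1. \tag{7.3}$$
By (5.2), $t_+$ is the first positive time at which
$$N(t)=\cos\alpha-\cos(\alpha-t)+K\big(rt+\tfrac12t^2\big)$$
equals $1$.

In case (c1),
$$N(t)=Gt+(1+\tfrac k2)t^2-(t^2+\cos t-1)\cos\alpha+(t-\sin t)\sin\alpha .$$
For $t\le1/2$, Lemma 6.2 and the Cauchy–Schwarz inequality give $N\le0.545+0.3125+0.13<1$. So $t_+>1/2$. Concavity gives $h(t)\ge t/t_+$, and hence
$$\dot h(\sigma)\ge\int_\sigma^{t_+}h\,dt\ge\sigma(1-\sigma/t_+)>0.06 .$$
Thus $f'>0$ on $[0,\sigma]$. If $\cos\theta_c\ge0$, then $f(\sigma)\le h(\sigma)<1$. If $\cos\theta_c<0$, then (7.1) gives $t_+<1$, so $\pi/2<\theta_c<\alpha\le\pi$. In that case $-\ddot h=K+\cos\theta\ge2-\cos\alpha\ge2$. Hence $1-h(\sigma)\ge0.07^2>0.003$, and again $f(\sigma)<1$.

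In case (c2), $K=2(1-\cos\alpha)/(1-r^2)>2$, so $N$ is convex and increasing. At $t=0.435$ we have $(2rt+t^2)/(1-r^2)<0.44$, and
$$N\le0.44(1-\cos\alpha)+(1-\cos t)\cos\alpha-\sin t\sin\alpha\le0.44+\sqrt{0.35^2+0.43^2}<1 .$$
So $t_+>0.435$. Since $\dot h\ge G>2/3$, we get $f'>0$ and $1-h(\sigma)>0.003$. This proves (7.3). In particular, $L^-$ lasts longer than $\sigma$, and both $p$ and $g$ are positive on $[-\sigma,t_+)$.

We now bound the excess on $[-\sigma,\sigma]$ by pairing the times $t$ and $-t$. Let $\Gamma(t)=\frac12(\gamma(t)-\gamma(-t))$. Then $0\le\Gamma\le2t$, and
$$\dot\Gamma=1+\tfrac12\big(\sin\gamma(t)-\sin\gamma(-t)\big)\le1+\sin\Gamma .$$
By comparison, $\Gamma\le\bar\Gamma(t):=\frac\pi2-2\arctan(1-t)$. Since $t\le\bar\Gamma\le2t$,
$$\tfrac12|\delta(t)-\delta(-t)|=|2\Gamma-t|\le2\bar\Gamma-t<\tfrac\pi2 .$$
The excess on $[-\sigma,\sigma]$ is therefore
$$
\begin{aligned}
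\int_0^\sigma\big(2+\cos\delta(-t)-\cos\delta(t)\big)\,dt
&\ge2\int_0^\sigma\big(1-\sin(2\bar\Gamma-t)\big)\,dt\\
&=2\big[\sigma+1-\cos\sigma-2\sin(\bar\Gamma(\sigma)-\sigma)\big]>0.624>X .
\end{aligned}
$$
So a short tail starts after time $-\sigma$.

**Lemma 7.2.** *If a short tail of type (c) has $t_0<t_2$, then $p>0$ and $g>0$ on $[t_0,t_2)$.*

## 8 Lines

### 8.1 Matching two tails.

Consider a minimal flip from $A_j$ to $B_0$. Its delay is at most $F_j\le F_0$, so by (2.3) and Lemma 6.1 its excess lies in $(0,2X]$. Choose $t_0$ to divide the excess equally. The part after $t_0$ and the $j$-mirror of the part before $t_0$ are both short tails. We compare them at $t_0$ using (4.4).

**Suppose $p(t_0)=0$.** Both tails have type (c) with $t_2=t_0<t_1$. The first tail makes $p$ positive just before $t_0$, and the second makes it negative there. This is impossible.

**Suppose $p(t_0)<0$.** Both tails have type (a) or (b). The quantity $h\sin\gamma$ is the same for both, and it is negative exactly in type (b). They cannot both have type (b), because the mirror changes the sign of $\cos\psi$. So both have type (a). Then $\gamma,\tilde\gamma\in(0,\pi/2]$ and $\gamma+\tilde\gamma\equiv(j-1)\pi$ modulo $2\pi$. This forces $j=0$ and $\gamma=\tilde\gamma=\pi/2$, so the flip is the pirouette.

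**Suppose $p(t_0)>0$.** Lemma 7.2 gives $g>0$ and $\tilde g>0$, so $j=1$. It also shows that $h$ increases strictly from $-1$ to $1$ on the component of $\{p>0\}$ containing $t_0$. This component is therefore $L^-L^+$, with durations $t_-$ and $t_+$.

We show that this last flip is symmetric. Use the notation of Section 7.2, with tildes for the mirror, whose $L^+$ has duration $t_-$. The function $f$ is the mirror's $h$, so it is concave on $[0,t_-]$, with $f(t_-)=1$ and $f'(t_-)=\tilde G$. Also $\tilde\theta_c\equiv\pi-\theta_c$ modulo $2\pi$.

Assume that $\cos\theta_c\ne0$. Exchanging the flip with its mirror if necessary, take $\cos\theta_c>0$. Then (7.2) gives $f<h$ for $t>0$, so $t_->t_+$, and
$$\tilde G=f'(t_-)\le f'(t_+)<\dot h(t_+)=G. \tag{8.1}$$
For the mirror, (7.1) gives $\tilde w_c<1$, so $t_+<t_-<1$. Thus $\theta_c$ and $\tilde\theta_c$ lie in $(-1,3\pi/2)$. The signs of their cosines now give $\theta_c<\pi/2<\tilde\theta_c=\pi-\theta_c$. Consequently,
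$$\tilde\alpha>\alpha,\qquad \alpha+\tilde\alpha=\pi+t_++t_-<\pi+2 .$$
If $\tilde\alpha\le\pi$, Lemma 6.2 gives $\tilde G\ge G$. If $\tilde\alpha>\pi$, then $\alpha<2$ and $G<0.6<\tilde G$. Both contradict (8.1).

Hence $\cos\theta_c=0$. By (7.1), $w_c=1$, $\theta_c=\pi/2$, and $\alpha+r=\pi/2+1$. So $\pi/2<\alpha<\pi$, and (6.5) holds. The same is true for the mirror.

**Lemma 8.1.** *Up to time shift and reflection, a minimal flip from $A_0$ to $B_0$ is the pirouette, and a minimal flip from $A_1$ to $B_0$ is the two-point turn.*

### 8.2 Existence.

Let $d_j=d(A_j,B_0)$, so that $4\le d_j\le F_j$. Take trajectories from $A_j$ to $B_0$ whose delays tend to $d_j$. Extend them by straight motion, and shift time so that $\cos\psi(0)=0$.

Along a subsequence, the postures converge locally uniformly and the controls converge weakly-$*$. The dynamics and the delay are affine in the controls. So the limit is a trajectory, and its delay $\Delta$ and its limits $E_\pm$ satisfy
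$$d(A_j,E_-)+\Delta+d(E_+,B_0)\le d_j. \tag{8.2}$$
By the triangle inequality $\Delta=d(E_-,E_+)$, so the limit is a line.

If this line were not a flip, then Lemmas 3.2 and 2.1, together with $\cos\psi(0)=0$, would make $E_-$ pushed and $E_+$ pulled. Then (8.2) would give $d_j\ge8$, which is false. So the line is a minimal flip. After a gear exchange if necessary, it goes to $B_0$ from either $A_j$ or $A_{1-j}$. In the second case, (8.2) and Lemma 3.2 give
$$d_j\ge d_{1-j}+\pi-2 .$$

For $j=1$ this is impossible, since $F_1<4+\pi-2$. Thus a minimal flip from $A_1$ to $B_0$ exists. By Lemma 8.1 it is the two-point turn, and $d_1=F_1$. The inequality is then impossible for $j=0$ too, since $F_0<F_1+\pi-2$. So the pirouette is minimal and $d_0=F_0$. Together with Section 3, this proves our main result.

**Theorem 8.1.** *Up to time shifts, isometries of the plane, and gear exchange, the lines of system (2.1) with controls in $[-1,1]^2$ are exactly the following:*

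1. *straight motion at full speed, with any initial trailer angle;*
2. *straight motion at full speed with one half-turn inserted, with any initial trailer angle;*
3. *the two-point turn of Definition 6.2;*
4. *the pirouette of Definition 6.1.*

*If $q_i$ and $q_g$ are a distance $D$ apart and are aligned with the chord between them, then $T(q_i,q_g)-D$ has the following limit as $D\to\infty$.*

| Trailer | Same gear | Opposite gears |
|---|---|---|
| Pulled at the start, pushed at the goal | $F_0\approx5.241$ | $F_1\approx4.767$ |
| All other aligned cases | $0$ | $\pi-2$ |

## 9 Conclusion and Future Work

We determined all trajectories of this vehicle that are optimal for all time. Every finite piece of the two new maneuvers is a time-optimal motion primitive. With unbounded steering, turning the trailer around costs $4$, the delay of the soliton in [2]. The steering bound raises this cost to $F_1$.

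After a gear exchange, the two-point turn starts forward and ends in reverse, with $|v|=1$ and $|\beta|<0.93$ throughout. It therefore remains optimal for a car that cannot turn in place, and under any hitch limit of at least $0.93$ radians. The pirouette, in contrast, uses the unrestricted hitch angle of the model.

We did not compute $d$ between general postures. Doing so is a synthesis problem on a two-dimensional torus, and it would make Theorem 3.1 explicit for every far destination. Other trailer lengths and the synthesis at finite distance are also left for future work.
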